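# On Designs Admitting Nonparametric Estimation of Functions Satisfying Differential Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals satisfying a linear differential inequality with an unknown constant-coefficient operator can be restored on a regular grid, however fast they oscillate. We ask which other sets of observation points have this property. The noise is Gaussian, and the loss is the mean squared error at the $n$ observation points. The answer depends on the *additive dimension* $d$ of the design, the largest number of its points having distinct subset sums. For a fixed class with operators of order $l$, and for every design, the minimax risk lies, up to constant factors, between $d/(n\ln(en/d))$ and $n^{-2l/(2l+1)}+d/n$. Hence uniformly consistent estimation is possible if and only if $d=o(n)$. Neither term involving $d$ can be improved in general. The upper bound is attained by an adaptive estimate, for which we do not claim computational efficiency.

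## 1 Introduction

This paper examines the role of the regular grid in the theory of signals satisfying differential inequalities. The problem is the following:

*given a set $X\subset[0,1]$ of $n$ points (the design) and observations*
$$y(x)=f(x)+\xi(x),\qquad x\in X,\tag{1}$$
*where the $\xi(x)$ are independent standard Gaussian vectors in $\mathbf C=\mathbf R^2$, restore $f$ on $X$.*

We put $\|u\|^2=\sum_{x\in X}|u(x)|^2$ and study the minimax risk
$$\mathcal R(X,\mathbf F)=\inf_{\hat f}\sup_{f\in\mathbf F}\ n^{-1}\mathcal E\|\hat f-f\|^2 .$$
The classes of signals are those of Goldenshluger and Nemirovski [5]. For integers $k,l\ge1$, $p\in[1,\infty]$ and $L\ge0$, the class $\mathbf A[k,l;p,L]$ consists of the sums $f=f^1+\dots+f^k$, $f^j\in C^l[0,1]$, such that
$$\sum_{j=1}^k\|q^j(d/dx)f^j\|_{L_p[0,1]}\le L$$
for some monic complex polynomials $q^j$ of degree $l$. These polynomials are unknown and unrestricted. In particular, each class contains the family of all harmonics
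$$\mathbf H=\{ae^{\mathbf i\omega x}:\ a\in\mathbf C,\ \omega\in\mathbf R\}.$$

On the regular grid these signals can be restored almost as well as smooth ones, uniformly in the operators [5, 10]. The approach has been developed considerably [6, 8, 11]. Its estimates are data-driven convolution filters, so they depend on the shift structure of the grid. At the other extreme, on rationally independent points a single sine approximates arbitrary data from $(-1,1)$; see [7]. Goldenshluger and Nemirovski observe that aliasing prevents restoring $f$ *off* the grid. But aliasing is also what makes restoration *on* the grid possible, since it leaves only about $n$ essentially different frequencies. We ask how much aliasing a design must have.

A finite set of reals is *dissociated* if all its subsets have different sums. The *additive dimension* $d=d(X)$ is the largest cardinality of a dissociated subset of $X$. We exclude $X=\{0\}$, so that $1\le d\le n$. Our main result is that, for every design and every $m\ge kl$,
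$$\frac{c\,d}{n\ln(en/d)}\ \le\ \mathcal R(X,\mathbf A[k,l;p,L])\ \le\ C\left[L^{\frac2{2l+1}}\Big(\frac mn\Big)^{\frac{2l}{2l+1}}+\frac{md}{n}\right].\tag{2}$$
Here and below $c,C,C_1,\dots$ are positive absolute constants. Some comments are in order.

1) The design is subject to no condition of spacing or density, and the amplitudes, frequencies and damping rates are unbounded. The estimate uses only $X$ and $m$.

2) Designs that look alike can behave very differently. Consistent estimation is possible at the points $(j/n)^2$ and impossible at the points $(j/n)^{3/2}$. At the points $\ln j/\ln n$ the risk has exact order $1/\ln n$, whatever $l$ is.

3) The link between dissociated subsets and the entropy of families of characters goes back to Pisier's work on Sidon sets [12], and our lower bound is in that tradition. The upper bound must handle sums of exponentials with arbitrary cancellation. We reduce it, by a tensor power argument of the kind used by Barvinok [1], to counting sums of $h$ design points. The elementary count $(2h+1)^d$ would lose a logarithm; see [15] for the relations between sumsets and $d$. We prove the count $e^{C(h+d)}$, using an inequality of Regev and Stephens-Davidowitz [13].

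Section 2 describes the estimate and the two facts behind it. Section 3 contains the risk bounds, their sharpness and examples. Section 4 contains remarks, and the longer proofs are in the Appendix.

## 2 The estimate

### 2.1 Preliminaries

A *partition* $\mathcal P$ of $X$ is a splitting into groups of consecutive points, called cells; $|\mathcal P|$ is their number. Let $S_m(\mathcal P)$ be the closure in $\mathbf C^X$ of the set of functions
$$u(x)=\sum_{j=1}^m g_j(x)e^{\lambda_jx},\qquad \lambda_j\in\mathbf C,\quad g_j\text{ constant on every cell}.\tag{3}$$
The exponents are common to all cells. We shall use two properties.

**(a)** $S_m(\mathcal P)-S_m(\mathcal P')\subset S_{2m}(\mathcal P\vee\mathcal P')$, where the common refinement $\mathcal P\vee\mathcal P'$ has at most $|\mathcal P|+|\mathcal P'|$ cells.

**(b)** Let $Q$ be a monic polynomial of degree at most $m$. If $u$ agrees on each cell with some solution of $Q(d/dx)v=0$, then $u\in S_m(\mathcal P)$.

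Property (a) is evident, and so is (b) when $Q$ has simple roots. In general, perturb the roots and keep the Cauchy data of the solutions fixed.

### 2.2 The adaptive estimate

For $1\le N\le n$, cut $X$ at the multiples of $1/N$ and after every $\lceil n/N\rceil$-th point. The resulting partition $\mathcal P_N$ has at most $2N$ cells, each of diameter at most $1/N$ and of cardinality at most $2n/N$.

To *halve* a cell of $s\ge2$ points is to split it into its first $\lfloor s/2\rfloor$ points and the rest. Both parts have at most $2s/3$ points. Let $\Pi_N$ be the family of partitions obtained from $\mathcal P_N$ by at most $6N$ successive halvings. Such a partition is described by a binary forest with at most $14N$ nodes. Listing the nodes in depth-first order and marking those that are split shows that
$$|\Pi_N|\le2^{14N}.\tag{4}$$

The estimate $\hat f$ of order $m$ is the $u$-component of a measurably chosen solution to
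$$\|y-u\|^2+\kappa mN\to\min,\qquad 1\le N\le n,\quad\mathcal P\in\Pi_N,\quad u\in S_m(\mathcal P).\tag{5}$$
The absolute constant $\kappa$ is specified in Section 5.3. The minimum exists because the sets $S_m(\mathcal P)$ are closed.

### 2.3 Auxiliary results

Let $\Sigma_h$ be the set of sums of at most $h$ elements of $X$. Repetitions and the empty sum are allowed.

**Theorem 1.** *For every design and every integer $h\ge0$,*
$$|\Sigma_h|\le e^{C(h+d)}.$$

For $S\subset\mathbf C^X$ put
$$Z(S)=\sup_{u\in S,\ u\ne0}|\langle\xi,u\rangle|/\|u\|.$$
Theorem 1 gives the following bound on the correlation of our models with the noise.

**Lemma 1.** *For every partition $\mathcal P$, every $m\ge1$ and every $t\ge0$,*
$$P\big\{Z^2(S_m(\mathcal P))>C_1m(|\mathcal P|+d)+4t\big\}\le e^{-t}.$$

## 3 Nonparametric regression

### 3.1 Quality of the adaptive estimate

**Theorem 2.** *Let $kl\le m$, $p\in[1,\infty]$ and $L\ge0$. For every design and every $f\in\mathbf A[k,l;p,L]$, the estimate of order $m$ satisfies*
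$$n^{-1}\mathcal E\|\hat f-f\|^2\le C\left[L^{\frac2{2l+1}}\Big(\frac mn\Big)^{\frac{2l}{2l+1}}+\frac{md}{n}\right].$$

### 3.2 Lower bounds

Let $r(X)\ge1$ be the dimension of the linear span of $X$ over $\mathbf Q$.

**Theorem 3.** *For every design,*
$$n\,\mathcal R(X,\mathbf H)\ge\max\left\{r(X),\ \frac{c\,d}{\ln(en/d)}\right\}.$$

**Proof.** Let $G$ be the closure of the set of vectors $(e^{\mathbf i\omega x})_{x\in X}$, $\omega\in\mathbf R$. It is a compact group under pointwise multiplication; let $\nu$ be its Haar probability measure. For a bounded family of signals it suffices to consider bounded estimates, and their risks are continuous in the signal. We may therefore use any signals $a\chi$ with $\chi\in G$ and a fixed $a>0$.

$1^0$. The group generated by $X$ is isomorphic to $\mathbf Z^r$, where $r=r(X)$. Its homomorphisms to $\mathbf R$, restricted to $X$, form an $r$-dimensional space $V\subset\mathbf R^X$. By Kronecker's theorem, $e^{\mathbf iv}\in G$ for all $v\in V$.

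As $a\to\infty$, we have $ae^{\mathbf iv/a}-a\to\mathbf iv$ uniformly on any ball of $V$. Hence $n\mathcal R(X,\mathbf H)$ is at least the minimax quadratic risk for the mean of a standard Gaussian vector in $\mathbf R^r$, the mean being confined to that ball. This risk tends to $r$ as the ball grows, which proves the first bound.

$2^0$. We use the classical Riesz product argument (cf. [14]). Let $\Lambda\subset X$ be dissociated, $|\Lambda|=d$. No nontrivial combination of its points with coefficients $0,\pm1$ vanishes. Therefore
$$\int\prod_{x\in\Lambda}\big(1+b\operatorname{Re}\chi(x)\big)\,d\nu=1\qquad\text{for all }b .$$
Since $e^{sz}\le\cosh s+z\sinh s$ for $z\in[-1,1]$, it follows that
$$\int\exp\Big\{s\sum_{x\in\Lambda}\operatorname{Re}\chi(x)\Big\}d\nu\le e^{ds^2/2}.$$
Put $W(\rho)=\nu\{\chi:\|\chi-1\|\le\rho\}$. If $\|\chi-1\|^2\le d$, then $\sum_\Lambda\operatorname{Re}\chi(x)\ge d/2$. Taking $s=1/2$, we get $W(\sqrt d)\le e^{-d/8}$. Since $W(2\sqrt n)=1$, there is $\rho>0$ such that
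$$\frac{W(4\rho)}{W(\rho)}\ge e^{D},\qquad D=\frac{d}{8\lceil\log_4(2\sqrt{n/d})\rceil}\ge\frac{c\,d}{\ln(en/d)}.$$

$3^0$. If $D<3$, the second bound follows from $1^0$. Otherwise let $f=a\chi$, where $a^2\rho^2=D/32$ and $\chi$ has the law $\nu$ conditioned on $\|\chi-1\|\le4\rho$.

The distance on $G$ is invariant, so every ball of radius $a\rho/2$ in $\mathbf C^X$ has prior probability at most $e^{-D}$. The Kullback distance between the laws of the observations for $a\chi$ and for the constant signal $a$ is at most $8a^2\rho^2=D/4$. By Fano's inequality, for any estimate the probability $\alpha$ of the event $\|\hat f-f\|\le a\rho/2$ satisfies
$$\alpha D\le D/4+\ln2.$$
Thus $\alpha\le1/2$, and the Bayes risk is at least $a^2\rho^2/8=D/256$. ∎

### 3.3 Consistency and sharpness

Theorems 2 and 3 prove (2). Call $X$ *quasi-uniform* if its $j$-th point lies in $[(j-1)/n,j/n]$ for every $j$.

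**Corollary 1.** *Fix a class $\mathbf A=\mathbf A[k,l;p,L]$, and let $X_n$ be designs with $n\to\infty$ points.*

*(i) $\mathcal R(X_n,\mathbf A)\to0$ if and only if $d(X_n)=o(n)$.*

*(ii) If $L>0$, the designs are quasi-uniform and $d(X_n)=n^{\gamma+o(1)}$, then*
$$\mathcal R(X_n,\mathbf A)=n^{-\min\{2l/(2l+1),\,1-\gamma\}+o(1)}.$$

**Proof.** Part (i) follows from (2). Part (ii) also needs the classical bound
$$\mathcal R(X_n,\mathbf A)\ge c(l,L)\,n^{-2l/(2l+1)}\tag{6}$$
for quasi-uniform designs. Let $N=\lceil n^{1/(2l+1)}\rceil$, and let $\varphi$ be smooth, supported in $(0,1)$ and equal to 1 on $[1/4,3/4]$. Consider the signals
$$L\|\varphi^{(l)}\|_\infty^{-1}N^{-l}\sum_{i=0}^{N-1}\pm\varphi(Nx-i)$$
with independent random signs. They belong to $\mathbf A$. The $N$ terms have disjoint supports, and for large $n$ their norms on $X_n$ are bounded away from $0$ and $\infty$. Each term therefore contributes at least a positive constant to the Bayes risk, and (6) follows. ∎

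The two terms of (2) involving $d$ differ by a logarithm. Both are attained, for every order of the operator.

**Proposition 1.** *Let $\mathbf A_0=\mathbf A[k,l;p,0]$ and $m=kl$.*

*(i) For every design $X$, with the maximum taken over all its subdesigns,*
$$c\,d(X)\le\max_{Y\subset X}|Y|\,\mathcal R(Y,\mathbf A_0)\le Cm\,d(X).$$

*(ii) There are designs with arbitrarily large $n$ for which $d\ge c\ln^2n$ and $n\mathcal R(X,\mathbf A_0)\le C(m)\ln n$. For these designs the lower bound in (2) is exact up to a factor depending on $m$.*

By (i), for fixed $m$ the additive dimension is the exact order of the total squared error when an arbitrary part of the design may be lost.

### 3.4 Examples

Fix $\mathbf A=\mathbf A[k,l;p,L]$ with $L>0$. The constants in $\asymp$ may depend on this class.

**Example 1** [Grid with gaps]. Let $X$ be any subset of a grid with step $1/M$ containing $0$. Then $2^d\le dM+1$, so $d\le C\ln(2M)$. The risk is $O(n^{-2l/(2l+1)})$ as long as $\ln M=O(n^{1/(2l+1)})$, whichever $n$ points are observed.

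**Example 2** [Interleaved sampling]. Let $x_j=(j-\tau_j)/n$, where the offsets $\tau_j\in(0,1)$ have period $s\le n$, and $1,\tau_1,\dots,\tau_s$ are rationally independent. This describes $s$ channels with generic timing errors. Here $r(X)\ge s$. Counting subset sums gives
$$2^d\le(dn+1)\binom{d+s}{s}\le(dn+1)(3/2)^d3^s,$$
so $d\le C(s+\ln n)$. By Theorems 2, 3 and (6),
$$\mathcal R(X,\mathbf A)\asymp n^{-2l/(2l+1)}+s/n .$$
The classical rate survives exactly when $s=O(n^{1/(2l+1)})$. For $s=n$ the risk is at least 1, however small the offsets are, while the trivial estimate $\hat f=y$ has risk 2.

**Example 3** [Logarithmic grid]. Let $x_j=\ln j/\ln n$, $1\le j\le n$. Then $r(X)$ is the number of primes up to $n$. Subset sums correspond to divisors of $n!$, and a prime $P$ occurs in $n!$ with exponent at most $n/(P-1)$. By Chebyshev's bound and partial summation,
$$d\ln2\le\sum_{P\le n}\ln(3n/P)\le Cn/\ln n.$$
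Consequently $\mathcal R(X,\mathbf A)\asymp1/\ln n$.

**Example 4** [Power grids]. Let $x_j=(j/n)^\alpha$ with a fixed rational $\alpha>0$. If $\alpha$ is an integer, Example 1 applies. Otherwise the numbers $j^\alpha$ with squarefree $j$ are rationally independent [2], and so $\liminf_n\mathcal R(X,\mathbf A)\ge6/\pi^2$.

## 4 Concluding remarks

The dependence on exact arithmetic reflects the absence of any bound on the frequencies, which is the distinctive feature of the classes in [5]. Example 1 shows that a clock of finite resolution is harmless unless the resolution is extremely fine.

Unlike the extremal problems of [5], problem (5) is not convex. We do not know on which designs an efficiently computable estimate attains the bound of Theorem 2. We have also treated only the quadratic loss and operators that are fixed throughout the segment.

## 5 Appendix

### 5.1 Proof of Theorem 1

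We construct an approximately quadratic function $\phi$ that is at most 1 on $X$ and has small sublevel sets. We then cover $\Sigma_h$ by means of these sets.

$1^0$. For a list $w_1,\dots,w_K$ of points of $X$, repetitions allowed, put $\sigma(u)=\sum_iu_iw_i$, $u\in\mathbf Z^K$. We claim that for $K\ge d$
$$\#\{\sigma(u):|u|_1\le K\}\le(eK/d)^{4d}.\tag{7}$$

We use minimal representations, as in [9]. Order $\mathbf Z_+^K$ by $|u|_1$ and then lexicographically. This is a translation-invariant well-ordering. Let $u$ be the least vector with a given value of $\sigma$.

Suppose that two different subsets $A,B$ of its support satisfy $\sigma(1_A)=\sigma(1_B)$, with $1_B$ preceding $1_A$. Then $u-1_A+1_B$ is nonnegative, precedes $u$ and has the same value of $\sigma$, which is impossible. So the $w_i$ with $u_i>0$ are distinct and form a dissociated set, and there are at most $d$ of them.

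Hence $\sigma$ takes at most $\sum_{j\le d}\binom Kj^2\le(eK/d)^{2d}$ values on the nonnegative vectors with $|u|_1\le K$. Separating positive and negative parts gives (7).

$2^0$. For $s\in\mathbf R$ let
$$\rho(s)=\sum_{u:\,\sigma(u)=s}e^{-|u|_2^2},\qquad\phi(s)=\ln\frac{\rho(0)}{\rho(s)}\in(-\infty,+\infty].$$
The function $\phi$ is even and bounded below, and $\phi(0)=0$. Moreover,
$$\phi(s+t)+\phi(s-t)\le2\phi(s)+2\phi(t).\tag{8}$$
This is the inequality of [13]; we recall the proof. For $\varepsilon\in\{0,1\}^K$ let $\psi_\varepsilon(s)$ be the sum of $e^{-|a|_2^2/2}$ over the vectors $a\equiv\varepsilon\pmod2$ with $\sigma(a)=s$. The substitution $(a,b)=(u+v,u-v)$ gives
$$\rho(s)\rho(t)=\sum_\varepsilon\psi_\varepsilon(s+t)\psi_\varepsilon(s-t).$$
In particular $\sum_\varepsilon\psi_\varepsilon^2(s)=\rho(s)\rho(0)$. The Cauchy inequality now yields $\rho^2(s)\rho^2(t)\le\rho^2(0)\rho(s+t)\rho(s-t)$, which is (8).

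By (8), $\phi(2s)\le4\phi(s)$. Since $\phi$ is bounded below, this forces $\phi\ge0$. Thus $\rho$ is maximal at $0$.

$3^0$. Let $\Theta=\sum_{t\in\mathbf Z}e^{-t^2}=1.772\ldots$ Then $\Theta^{-K}\rho$ is the distribution of $\sigma(\zeta)$, where the $\zeta_i$ are independent and $P\{\zeta_i=t\}=e^{-t^2}/\Theta$. Since $\mathcal E|\zeta_i|<1/2$, we have $|\zeta|_1\le K$ with probability at least $1/2$. By (7),
$$\Theta^{-K}\rho(0)\ge\tfrac12(eK/d)^{-4d}\qquad(K\ge d).\tag{9}$$

Start with the empty list. While there is $x\in X$ with $\phi(x)>1$, append such an $x$ and recompute $\phi$. The new value of $\rho(0)$, in terms of the old function $\rho$, is
$$\sum_te^{-t^2}\rho(tx)\le\big[\Theta-2e^{-1}(1-e^{-1})\big]\rho(0)\le\tfrac34\Theta\rho(0).$$
After $K$ steps, $\Theta^{-K}\rho(0)\le(3/4)^K$. For $K=80d$ this contradicts (9). The process therefore stops with $K<80d$ and $\phi\le1$ on $X$.

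Fix this list and put $B_t=\{s:\phi(s)\le t\}$. These sets are symmetric and contain $0$. We have $\rho(0)\ge1$ and $\sum_s\rho(s)=\Theta^K$. Together with (8) this gives
$$|B_t|\le e^t2^{80d},\qquad B_s+B_t\subset B_{2s+2t}.\tag{10}$$

$4^0$. Write $2\cdot A=\{2a:a\in A\}$. We claim that for even $h$
$$\Sigma_h\subset B_h+2\cdot\Sigma_{h/2}.\tag{11}$$
By (8), $\min_\pm\phi(s\pm x)\le\phi(s)+1$ for $x\in X$. Given at most $h$ points $x_i\in X$, we can thus choose signs $\varepsilon_i$ one at a time so that $\sum\varepsilon_ix_i\in B_h$. Reversing all signs if necessary, we may assume that at most $h/2$ of them are negative. Then (11) follows from
$$\sum x_i=\sum\varepsilon_ix_i+2\sum_{\varepsilon_i=-1}x_i.$$

$5^0$. Put $U_h=\Sigma_h+B_h$. By (10) and (11), $U_h\subset B_{4h}+2\cdot\Sigma_{h/2}$.

We apply Ruzsa's covering argument. Let $T\subset B_{4h}$ be a maximal set for which the sets $t+2\cdot B_{h/8}$, $t\in T$, are disjoint. They lie in $B_{16h}$, and each has $|B_{h/8}|$ elements. So $|T|\le|B_{16h}|/|B_{h/8}|$. By maximality,
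$$B_{4h}\subset T+2\cdot(B_{h/8}-B_{h/8})\subset T+2\cdot B_{h/2}.$$
Therefore $U_h\subset T+2\cdot U_{h/2}$, and
$$|U_h|\le\frac{|B_{16h}|}{|B_{h/8}|}\,|U_{h/2}|.$$
Let $b_i=|B_{2^i}|$, and note that $U_1\subset B_4$. On iteration the product telescopes:
$$|U_{2^J}|\le b_2\prod_{j=1}^J\frac{b_{j+4}}{b_{j-3}}=b_2\,\frac{b_{J-2}\cdots b_{J+4}}{b_{-2}\cdots b_4}\le b_{J+4}^7 .$$
For $h\ge1$ choose $J$ with $h\le2^J<2h$. By (10), $|\Sigma_h|\le(e^{32h}2^{80d})^7$. The case $h=0$ is trivial. ∎

### 5.2 Proof of Lemma 1

Let $N=|\mathcal P|$, and let $S$ be the set of functions (3). Passing to the closure does not change $Z=Z(S)$. Let $H$ be the dimension of the complex linear span of the tensors $u^{\otimes h}$, $u\in S$, and let $F$ be the orthoprojector onto this span.

$1^0$. For $u\in S$ with $\|u\|=1$,
$$|\langle\xi,u\rangle|^h=|\langle\xi^{\otimes h},u^{\otimes h}\rangle|\le\|F\xi^{\otimes h}\|.$$
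The monomials $\xi^\beta$ are orthogonal, with $\mathcal E|\xi^\beta|^2=2^{|\beta|}\beta!$. Hence $\mathcal E|\langle\xi^{\otimes h},\tau\rangle|^2=2^hh!$ for every symmetric unit tensor $\tau$. Summing over an orthonormal basis of the span, we get $\mathcal EZ^{2h}\le2^hh!\,H$, and so
$$(\mathcal EZ)^2\le2hH^{1/h}.\tag{12}$$

$2^0$. The number $H$ is also the dimension of the span of the products $u(x_1)\cdots u(x_h)$, $x_i\in X$, regarded as functions of the parameters in (3). These parameters are the $\lambda_j$ and the $mN$ values of the $g_j$. Each product is a linear combination of functions
$$g^\beta\exp\{\lambda_1s_1+\dots+\lambda_ms_m\}.$$
Here $g^\beta$ is a monomial of degree $h$ in the $mN$ values, $h_j$ is its degree in the values of $g_j$, and $s_j\in\Sigma_{h_j}$.

There are at most $2^{h+mN}$ such monomials. By Theorem 1, each occurs with at most $\prod_j|\Sigma_{h_j}|\le e^{C(h+md)}$ exponentials. Taking $h=m(N+d)$, we obtain $H^{1/h}\le C$, and (12) gives $(\mathcal EZ)^2\le Cm(N+d)$.

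$3^0$. The variable $Z$ is a 1-Lipschitz function of $\xi$. By Gaussian concentration, $P\{Z>\mathcal EZ+\sqrt{2t}\}\le e^{-t}$, and the lemma follows. ∎

### 5.3 Proof of Theorem 2

$1^0$. *Local approximation.* Let $q(z)=\prod_{i=1}^l(z-\lambda_i)$, $w\in C^l[a,b]$ and $g=q(d/dx)w$. As in [5, Lemma 5], we use Green functions with bounded kernels:
$$(G_\lambda g)(x)=\begin{cases}\int_a^xe^{\lambda(x-t)}g(t)\,dt,&\operatorname{Re}\lambda\le0,\\[2pt]-\int_x^be^{\lambda(x-t)}g(t)\,dt,&\operatorname{Re}\lambda>0.\end{cases}$$
Then $(d/dx-\lambda)G_\lambda g=g$ and $\max|G_\lambda g|\le\int_a^b|g|$. Hence $v=w-G_{\lambda_1}\cdots G_{\lambda_l}g$ solves $q(d/dx)v=0$, and
$$\max_{[a,b]}|w-v|\le(b-a)^{l-1}\int_a^b|g|.\tag{13}$$

$2^0$. *Choice of a partition.* We claim that for every $N\le n$ there are $\mathcal P^0\in\Pi_N$ and $v\in S_m(\mathcal P^0)$ with
$$\|f-v\|^2\le16\,nL^2N^{-2l}.\tag{14}$$
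For $L=0$ this follows from property (b). For $L>0$ we use adaptive subdivision in the manner of Birman and Solomyak [4].

For a cell $I$ let $\mu(I)$ be the integral of $\sum_j|q^j(d/dx)f^j|$ over the convex hull of $I$. The sum of $\mu(I)$ over disjoint cells is at most $L$, and $\mu$ vanishes on singletons. Starting from $\mathcal P_N$, halve a cell whenever
$$|I|\,\mu^2(I)>2nL^2N^{-3}.$$
A cell of generation $i\ge0$ has at most $(2/3)^i\,2n/N$ points, so it is halved only if $\mu(I)>(3/2)^{i/2}L/N$. The number of halvings is thus at most $N\sum_{i\ge0}(2/3)^{i/2}<6N$. We end with a partition $\mathcal P^0\in\Pi_N$ having at most $8N$ cells.

Apply (13) to each $f^j$ on the hull of each cell, and add the results. By (b) with $Q=q^1\cdots q^k$, this gives $v\in S_m(\mathcal P^0)$ such that
$$\|f-v\|^2\le N^{2-2l}\sum_{I\in\mathcal P^0}|I|\mu^2(I)\le16\,nL^2N^{-2l}.$$

$3^0$. *Comparison.* This is the usual argument for penalized least squares (cf. [3]). Fix $N$, $\mathcal P^0$ and $v$ as above, and put $Z_{\mathcal P}=Z(S_{2m}(\mathcal P\vee\mathcal P^0))$.

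For $\mathcal P\in\Pi_{N'}$ apply Lemma 1 with $t=11N'+\tau$. Since $\sum_{N'\ge1}2^{14N'}e^{-11N'}<1$, (4) shows that with probability at least $1-e^{-\tau}$
$$Z_{\mathcal P}^2\le C_2m(N+N'+d)+4\tau\qquad\text{for all }N'\text{ and all }\mathcal P\in\Pi_{N'}.\tag{15}$$
Set $\kappa=4C_2$, and let $(\hat N,\hat{\mathcal P},\hat f)$ solve (5). By optimality and property (a),
$$\|\hat f-f\|^2\le\|v-f\|^2+2Z_{\hat{\mathcal P}}\|\hat f-v\|+\kappa m(N-\hat N).$$
The middle term is at most $4Z_{\hat{\mathcal P}}^2+\frac12\|\hat f-f\|^2+\frac12\|v-f\|^2$. On the event (15), therefore,
$$\|\hat f-f\|^2\le3\|v-f\|^2+16C_2m(N+d)+32\tau.$$
Integrating the tail, we get
$$\mathcal E\|\hat f-f\|^2\le3\|v-f\|^2+Cm(N+d).$$

$4^0$. Let $N_0=(nL^2/m)^{1/(2l+1)}$. If $N_0\le n$, take $N=\max\{1,\lceil N_0\rceil\}$ and use (14). If $N_0>n$, take $N=n$; then $\mathcal P_n$ consists of singletons and we may take $v=f$. In both cases $\mathcal E\|\hat f-f\|^2\le Cm(N_0+d)$, as required. ∎

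### 5.4 Proof of Proposition 1

The upper bound in (i) is Theorem 2. The lower bound is Theorem 3 applied to a largest dissociated subset of $X$.

For (ii), put $M=2m$, and let $E$ be the set of sums of $M$ complex exponentials on the axis. Choose primes $2^j<P_j<2^{j+1}$ and let
$$X_j=\{t/P_j:\ t=1,\dots,P_j-1\},\qquad j_0\le j\le J.$$
Here $j_0$ is large depending on $M$, and $J\to\infty$. These sets are disjoint. Write $\|\cdot\|_Y$ for the Euclidean norm on a set $Y$, and $\|\cdot\|_\infty$ for the maximum norm on $[0,1]$. The additive dimensions of the $X_j$ add up in order of magnitude. We shall arrange that the norm of a signal is nevertheless concentrated on boundedly many of them.

$1^0$. Let $\mathcal G$ be the set of solutions of all the equations
$$\prod_{s=1}^M(d/dx-\mathbf i\theta_s)g=0,\qquad\theta_s\in[-\pi+\pi/M,\ \pi-\pi/M].$$
The set $\{g\in\mathcal G:\|g\|_\infty\le1\}$ is compact in $C[0,1]$. Indeed, solutions depend continuously on $\theta$ and on the Cauchy data, and the norm of the data is equivalent to $\|g\|_\infty$ uniformly in $\theta$.

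We claim that for $P\ge P_0(M)$, for at most $M$ functions $g_\nu\in\mathcal G$ and for integers $k_\nu$ distinct modulo $P$,
$$\frac1P\sum_{t=1}^{P-1}\Big|\sum_\nu g_\nu(t/P)e^{2\pi\mathbf ik_\nu t/P}\Big|^2\asymp\sum_\nu\|g_\nu\|_\infty^2,\tag{16}$$
with constants depending only on $M$.

The upper bound is evident. If the lower bound fails, there is a sequence with $P\to\infty$ along which the right side equals 1 and the left side tends to 0. Pass to a subsequence such that $g_\nu\to g_\nu^*\in\mathcal G$, and such that the absolutely least residue of each difference $k_\nu-k_{\nu'}$ is either constant or tends to infinity in modulus. The first alternative is an equivalence relation on the indices.

The cross terms between different classes tend to 0. For step functions in place of $g_\nu\bar g_{\nu'}$ this follows by summing geometric progressions, and the general case follows by uniform approximation. The left side of (16) thus tends to
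$$\sum_{\text{classes }B}\int_0^1\Big|\sum_{\nu\in B}g^*_\nu(x)e^{2\pi\mathbf ik^*_\nu x}\Big|^2dx,$$
where the integers $k_\nu^*$ are distinct within each class. The terms of one class have disjoint sets of frequencies. So the limit vanishes only if all the $g^*_\nu$ vanish, a contradiction.

$2^0$. Let $u$ solve a homogeneous equation of order at most $M$ whose characteristic roots are purely imaginary. We claim that
$$\sum_j\|u\|_{X_j}\le K\max_j\|u\|_{X_j},\qquad K=K(M).\tag{17}$$
Modulo $2\pi$, the frequencies of $u$ leave a gap of length at least $2\pi/M$. After multiplying $u$ by a unimodular harmonic, we can therefore write
$$u(x)=\sum_{\nu=1}^Mg_\nu(x)e^{2\pi\mathbf ik_\nu x},\qquad k_\nu\in\mathbf Z,$$
where all the $g_\nu$ solve the same equation from the definition of $\mathcal G$.

Let $\varpi_j$ be the splitting of $\{1,\dots,M\}$ according to the residues of the $k_\nu$ modulo $P_j$. By (16),
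$$\|u\|^2_{X_j}\asymp2^j\sum_{B\in\varpi_j}\Big\|\sum_{\nu\in B}g_\nu\Big\|_\infty^2 .$$
The sum of $\|u\|_{X_j}$ over those $j$ that give the same splitting is thus at most a constant times its last term. The number of splittings depends only on $M$, and (17) follows.

$3^0$. We now add points that suppress damping. Let $\delta=1/\prod_jP_j$ and $\Gamma=\{0,-\delta,\dots,-(M-1)\delta\}\subset[-1,0]$. For an integer $T\ge2$ put
$$Y_T=\bigcup_jX_j\ \cup\ (\Gamma-T)\cup\Gamma\cup(\Gamma+T)\ \subset\ \delta\mathbf Z.$$
We claim that, for fixed $J$ and all large $T$,
$$\sum_j\|u\|_{X_j}\le2K\|u\|_{Y_T}\qquad\text{for all }u\in E.\tag{18}$$

Otherwise there are $T\to\infty$ and $u=u_T$ violating (18), with $\|u\|_{Y_T}=1$. Regard $u$ as the sequence $u_t=u(t\delta)=\sum_{i\le M}a_iz_i^t$. Along a subsequence, each $z_i$ converges on the Riemann sphere. Split $u=u^-+u^0+u^+$ according to whether the limit has modulus less than, equal to or greater than 1.

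Let $u^-$ have $s\ge1$ terms, and put $U_t=(u^-_t,\dots,u^-_{t+s-1})$. Then $U_{t+1}=AU_t$, where the companion matrix $A$ converges to a matrix of spectral radius less than 1. Let $Q(z)=\prod(1-z/z_i)$, the product being over the other $M-s$ indices. This polynomial converges to one without zeros in the open unit disk. Hence the matrices $Q(A)^{-1}$ are eventually defined and bounded.

The difference operator associated with $Q$ annihilates $u^0+u^+$. So the entries of $Q(A)U_t$ are combinations of $u_t,\dots,u_{t+M-1}$ with bounded coefficients. It follows that $U_t$ is bounded at the first point of $\Gamma-T$. The powers of $A$ decay geometrically, uniformly for large $T$. Therefore $u^-_t\to0$ for each fixed $t$. Symmetrically, $u_t^+\to0$.

Consequently $u^0$ is bounded on $\Gamma$. Along a further subsequence it converges pointwise to a solution of the limiting recurrence, whose roots are unimodular. This limit is the restriction to $\delta\mathbf Z$ of a function $u^*$ of the kind considered in $2^0$. But $\sum_j\|u^*\|_{X_j}\ge2K$ and $\max_j\|u^*\|_{X_j}\le1$, contrary to (17). This proves (18).

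$4^0$. Fix $T\ge J$ satisfying (18), and let $X=(Y_T+T+1)/(2T+1)\subset[0,1]$. For large $J$ we have $2^J\le n\le2^{J+3}$.

The numbers $T+1+2^i/P_j$, with $0\le i<j$ and $j_0\le j\le J$, form a dissociated set. Indeed, in a relation with coefficients $0,\pm1$ the fractional terms total less than $J$ in modulus, so the coefficients sum to zero. What remains is $\sum_jb_j/P_j=0$ with integers $|b_j|<P_j$. Then every $b_j$ vanishes, and hence so does every coefficient. Thus $d(X)\ge cJ^2$ for large $J$.

The family $E$ is invariant under affine changes of the variable, so the risk may be bounded on $Y_T$. Let $Z_j$ be the variable $Z(E)$ for the design $X_j$. By Example 1, $d(X_j)\le CJ$. Lemma 1 and the union bound give $\mathcal E\max_jZ_j^2\le CmJ$. By (18), on the whole design
$$Z(E)\le2K\max_jZ_j+\|\xi\|_{(\Gamma-T)\cup\Gamma\cup(\Gamma+T)},$$
whence $\mathcal EZ^2(E)\le C(m)J$.

Finally, every $f\in\mathbf A_0$ belongs to $S_m(\{X\})$ by (b). By (a), the least squares estimate over this set satisfies $\|\hat f-f\|\le2Z(E)$. Therefore $n\mathcal R(X,\mathbf A_0)\le C(m)\ln n$, while $d/\ln(en/d)\ge c\ln n$. ∎
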